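\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On concentration of the excess risk of least squares\\ over convex models with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares over a convex model, with random design and without assuming that the model is well specified. We first prove a concentration inequality for all Lipschitz functionals of the estimator, among them the square root of the excess risk. Deviations are measured against the larger of the in-sample and out-of-sample errors. We assume a one-sided growth condition, of the kind supplied by the small-ball method, and a tail condition that prevents one observation from dominating. The dimension may be proportional to the sample size $n$. The order of the deviations is optimal, and on spans with the small-ball property the tail condition on the design is necessary when penalties are allowed.

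We then identify the point of concentration for models of lower complexity. The estimator can be coupled with the projection of a Gaussian vector onto the model, with an error negligible compared to the rate given by the local Gaussian width. This holds for every convex subset of a Fourier span of dimension $o(n/\ln n)$, with uniform design and bounded noise. It also holds for subgaussian designs and noise with more than two moments, for models of dimension $o(n)$ and for convex hulls of $e^{o(n)}$ functions. The proof rests on a dimension-free Gaussian comparison inequality for maxima.

\medskip\noindent
Keywords: empirical risk minimization, excess risk, small-ball condition, concentration inequality, aggregation, Gaussian approximation.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\mathcal X\times\R$, with law $P$ and $\E Y^2<\infty$, and let $s_*(X)=\E[Y|X]$. We observe $n$ independent copies $(X_i,Y_i)$, with empirical measure $P_n$. The norms of $L_2(P^X)$ and of its empirical counterpart are denoted by $\|\cdot\|_2$ and $\|\cdot\|_n$. A \emph{model} is a convex set $m$ of square integrable functions. Given a convex penalty $\pen:m\to[0,\infty)$, possibly zero, the least-squares estimator is
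\begin{equation}\label{erm}
\hat s\in\arg\min_{s\in m}\crit(s),\qquad
\crit(s)=\frac1n\sum_{i=1}^n(Y_i-s(X_i))^2+\pen(s).
\end{equation}
We assume throughout that the minimum is attained and that exact and approximate minimizers are selected measurably.

With $R(s)=\E(Y-s(X))^2$, the \emph{excess risk} of $\hat s$ is $R(\hat s)-R(s_*)=\|\hat s-s_*\|_2^2$. When $m$ is closed, let $s_m$ be the projection of $s_*$ onto $m$. In linear aggregation, where $m$ is the span of a dictionary, the excess risk within the model is $R(\hat s)-R(s_m)=\|\hat s-s_m\|_2^2$. Both quantities are squares of $1$-Lipschitz functionals of $\hat s$.

Saumard \cite{Sau16} compares two kinds of results about these quantities. The small-ball method \cite{Men15,LM16} bounds their order of magnitude under very weak assumptions, because it only needs a lower bound on the empirical norm. Concentration results say much more, namely that the excess risk is equivalent to a deterministic number. Saumard proves one for the span of the first $D$ Fourier functions, with bounded data and $(\ln n)^2\lesssim D\lesssim\sqrt n/\ln n$. We ask whether this stronger conclusion holds in the generality of the small-ball method, and what the deterministic number is.

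For a fixed design and Gaussian noise, Chatterjee \cite{Cha14} proved concentration for every convex model. Van de Geer and Wainwright \cite{GW17} sharpened his bound, and treated general contrasts under a curvature assumption on an expected supremum. For random design, piecewise polynomials are treated in \cite{Sau12}. General bounded models are treated in \cite{Sau17}, through a uniform bound on the quadratic process $\|s-s_m\|_n^2-\|s-s_m\|_2^2$ that has to be of lower order. Such a bound is unavailable when the dimension is proportional to $n$, and it may fail for heavy-tailed designs. Kur, Putterman and Rakhlin \cite{KPR23} bound the order of the variance of $\hat s$.

Exact asymptotics in the proportional regime are known for Gaussian designs \cite{TOH15,MM21,Han23}. Under restrictions on the model or the penalty, they extend to designs with independent entries \cite{OT18,HS23} or with asymptotically normal marginals \cite{MS22}. We know of no concentration theorem for general convex models that dispenses both with such structure and with an upper bound on the quadratic process.

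Section \ref{s2} provides one. Theorem \ref{main} is a random design counterpart of Chatterjee's inequality, under a one-sided growth condition and a tail condition on individual functions. For spans with the small-ball property, Corollary \ref{iff} gives a necessary and sufficient condition on the design. We also show that the small-ball condition alone does not suffice. Finally, the order of Chatterjee's deviations, which can be improved in the Gaussian sequence model, is optimal here.

Section \ref{s3} identifies the point of concentration when the complexity of the model is $o(n)$. Theorem \ref{gauss} couples $\hat s$ with the least-squares estimator of a Gaussian sequence model. It covers subgaussian designs with arbitrary dependence between coordinates. It also covers the Fourier and localized dictionaries, for which \cite{Sau16} shows that the small-ball constants degenerate. Its main ingredient, Theorem \ref{comp}, is a central limit theorem for expected maxima whose error is proportional to the Gaussian width.

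The proofs are given in Sections \ref{p2} and \ref{p3}. The letters $c,C$ denote positive absolute constants. In asymptotic statements, the law $P$, the model and all other objects may depend on $n$, unless they are said to be fixed.

\section{Concentration around a single point}\label{s2}

\subsection{A general inequality}

Choose a reference function $s_0\in L_2(P^X)$, for instance $s_m$ or $s_*$, and set
\[
\zeta=Y-s_0(X),\qquad \hat r=\max\{\|\hat s-s_0\|_2,\ \|\hat s-s_0\|_n\}.
\]
Let $r>0$ be any number such that
\begin{equation}\label{quart}
\Pb(\hat r\le r)\ge 3/4 .
\end{equation}
We make two assumptions.

\begin{itemize}
\item (\textbf{H1}) For some $\rho\in[0,r]$ and $\kappa\ge1$, with probability at least $1-p$,
\begin{equation}\label{growth}
\|s-\hat s\|_2\le\rho+\kappa\sqrt{\crit(s)-\crit(\hat s)}\qquad\text{for all }s\in m.
\end{equation}
\item (\textbf{H2}) For some $\eps>0$ and $q\ge0$, and for each $h\in m-s_0$,
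\[
n\Pb\big(|\zeta|>\eps\sqrt n\,r\big)\le q,\qquad
n\Pb\big(|h(X)|>\eps\sqrt n\,(r\vee\|h\|_2)\big)\le q .
\]
\end{itemize}

\begin{theorem}\label{main}
Assume \eqref{quart}, \textup{(\textbf{H1})} and \textup{(\textbf{H2})}. Let $\psi:m\to\R$ be $1$-Lipschitz for $\|\cdot\|_2$, and let $0<t\le1/\kappa$. With probability at least $1-C(p+q)-C\exp(-ct^4/\eps^2)$,
\[
|\psi(\hat s)-\Med\psi(\hat s)|\le\rho+\kappa tr
\qquad\text{and}\qquad
\big|\|\hat s-s_0\|_n-\Med\|\hat s-s_0\|_n\big|\le2tr ,
\]
where $\Med$ denotes a median.
\end{theorem}

The deviations are thus of order at most $\rho+\kappa\sqrt\eps\,r$. No measure of the complexity of $m$ is needed beyond (\textbf{H1}), and $\zeta$ need be neither centered nor independent of $X$.

Some assumption like (\textbf{H1}) is unavoidable, since otherwise \eqref{erm} may have solutions with very different risks. By convexity, we always have
\begin{equation}\label{basic}
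\|s-\hat s\|_n^2\le\crit(s)-\crit(\hat s),\qquad s\in m .
\end{equation}
Hence (\textbf{H1}) follows from a bound $\|s-s'\|_2\le\rho+\kappa\|s-s'\|_n$ on $m$. This is what the small-ball method gives when applied to $m-m$, with a radius $\rho$ that does not depend on the noise \cite{Men15}. Assumption (\textbf{H1}) also holds in any dimension, with $\rho=p=0$ and $\kappa=1\vee\lambda^{-1/2}$, if $\pen-\lambda\|\cdot\|_2^2$ is convex.

Suppose that $Y$, $s_0$ and the functions of $m$ are bounded by $A$. Then (\textbf{H2}) holds with $q=0$ and $\eps=2A/(\sqrt n\,r)$. For $0<x\le\kappa^{-1}(\sqrt n\,r/A)^{1/2}$, we obtain
\begin{equation}\label{bounded}
\Pb\Big(\big|\|\hat s-s_*\|_2-\Med\|\hat s-s_*\|_2\big|>\rho+\kappa x\sqrt{Ar/\sqrt n}\Big)\le Cp+Ce^{-cx^4}.
\end{equation}
When $\rho=p=0$, this has the same form as the inequality of \cite{Cha14}.

\subsection{The small-ball condition and concentration}

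A linear span $E$ satisfies the small-ball condition with constants $(\kappa_0,\beta_0)$ if $\Pb(|s(X)|\ge\kappa_0\|s\|_2)\ge\beta_0$ for all $s\in E$. If also $\dim E\le c\beta_0^2n$, then with probability at least $1-Ce^{-c\beta_0^2n}$,
\begin{equation}\label{sb}
\|s\|_n^2\ge\tfrac12\beta_0\kappa_0^2\|s\|_2^2\qquad\text{for all }s\in E ;
\end{equation}
see \cite{KM15,LM16}. So (\textbf{H1}) holds with $\rho=0$ for every model in $E$ and every penalty.

\begin{corollary}\label{iff}
Let $E$ satisfy the small-ball condition with fixed constants, and let $\dim E\le c\beta_0^2n$. The following are equivalent.
\begin{enumerate}
\item For every fixed $\eps>0$,
\begin{equation}\label{feller}
\sup_{s\in E,\ \|s\|_2=1}n\,\Pb\big(|s(X)|>\eps\sqrt n\big)\longrightarrow0 .
\end{equation}
\item For every choice of response, model $m\subset E$, penalty, $s_0\in E$ and $r$ satisfying \eqref{quart} and $\max_{i\le n}|\zeta_i|=o_P(\sqrt n\,r)$, and for every $1$-Lipschitz $\psi$,
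\[
\psi(\hat s)=\Med\psi(\hat s)+o_P(r),\qquad
\|\hat s-s_0\|_n=\Med\|\hat s-s_0\|_n+o_P(r).
\]
\end{enumerate}
\end{corollary}

Condition \eqref{feller} is weak. Its left-hand side is always at most $\eps^{-2}$, and it tends to zero if $\|s\|_k\le L\|s\|_2$ on $E$ for some fixed $k>2$ and $L$. The condition on the noise holds if $\zeta$ is bounded and $nr^2\to\infty$. It also holds if $\zeta^2$ is uniformly integrable and $r$ is of order one, which is the scale of the proportional regime.

If the noise condition holds with $r$ equal to the upper quartile of $\hat r$, we get $\hat r/r\to1$ in probability. The ratio of the excess risk to its median tends to one whenever that median is at least of order $r^2$.

\subsection{Limits to concentration}

The necessity of \eqref{feller} is proved with a penalty. The next example shows that the small-ball condition is insufficient even for an unpenalized, well specified model.

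\begin{proposition}\label{cone}
Let $d\to\infty$ with $d=o(n)$. There are a span of dimension $d+1$ with absolute small-ball constants, and a convex cone $m$ in it, with the following property. If $Y$ is a random sign independent of $X$ and $\pen=0$, then $(n/d)\|\hat s-s_*\|_2^2$ converges in law to $3/(2+N)^2$, where $N$ is Poisson with mean one.
\end{proposition}

For a fixed design and standard Gaussian noise, the deviations of $\|\hat s-s_*\|_n$ are $O_P(n^{-1/2})$ \cite{GW17}. One might hope for the same improvement of \eqref{bounded}, which gives $n^{-1/4}$ when $r$ is of order one. This is impossible.

\begin{proposition}\label{sharp}
There are a design, a bounded response independent of it, and a uniformly bounded polytope $m$ containing $s_*=s_0=0$, such that for $\pen=0$:
\begin{enumerate}
\item the assumptions of Theorem \ref{main} hold for large $n$ with $r=3$, $\kappa=2$, $\rho=5n^{-3/2}$, $p=e^{-n/8}$, $\eps=2n^{-1/2}$ and $q=0$;
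\item for every real sequence $(a_n)$, $\liminf_n\Pb\big(\big|\|\hat s-s_*\|_2-a_n\big|\ge n^{-1/4}/3\big)>0$.
\end{enumerate}
\end{proposition}

\section{The value of the concentration point}\label{s3}

\subsection{Reduction to the Gaussian sequence model}

In this section, $\pen=0$, $s_0=s_m$, and $m$ is a closed convex subset of a span $E$ of finite dimension $D$. We identify $E$ with $\R^D$ through an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_D)$. Let $\Sigma$ be the covariance matrix of $\zeta\varphi(X)$, let $G\sim\mathcal N(0,\Sigma)$, and define
\[
\tilde s=\Pi_m\big(s_*+n^{-1/2}G\big),
\]
where $\Pi_m$ is the projection onto $m$ in $L_2(P^X)$.

The Gaussian width of a set $T$ is $w(T)=\E\sup_{t\in T}\langle t,G_0\rangle$, where $G_0\sim\mathcal N(0,I_D)$. Put $H=m-s_m$ and $H_u=\{h\in H:\|h\|_2\le u\}$. The scale $r$ is now any sequence such that
\begin{equation}\label{fixed}
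w(H_r)\le\sqrt n\,r^2,\qquad nr^2\to\infty .
\end{equation}

For subgaussian designs we ask that the model can be described locally with $o(n)$ bits, random rounding being allowed.

\begin{itemize}
\item (\textbf{H3}) For every fixed $K\ge1$, there is a finite set $T_n\subset H$ with $\ln|T_n|=o(n)$ and, for each $h\in H_{Kr}$, a random element $t_h$ of $T_n$ such that, with $v_h=h-\E t_h$,
\[
\sup_h\E\|t_h-h\|_2^2=o(r^2),\quad \sup_h\|v_h\|_2=o(r^2),\quad
w(\{0\}\cup\{v_h:h\in H_{Kr}\})=o(\sqrt n\,r^2).
\]
\end{itemize}

\begin{proposition}\label{nets}
Assume \eqref{fixed} and $r\to0$. Then \textup{(\textbf{H3})} holds for every model if $D=o(n)$. It also holds, whatever $D$, if $m$ is the convex hull of $M\ge2$ functions of $L_2$ norm at most one and $\ln M=o(nr^2)$.
\end{proposition}

\begin{theorem}\label{gauss}
Fix $L\ge1$ and $k>2$. Assume \eqref{fixed} and one of the following alternatives.
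\begin{enumerate}
\item We have $\|s(X)\|_{\psi_2}\le L\|s\|_2$ on $E$, $\|\zeta\|_k\le L$, $r\to0$, and \textup{(\textbf{H3})}.
\item We have $\|s\|_\infty\le\Phi\|s\|_2$ and $\E[\zeta^2s(X)^2]\le L^2\|s\|_2^2$ on $E$, and for some $b=b_n\ge1$,
\[
b^2\Phi^2\ln n=o(n),\qquad \Phi^2\,\E[\zeta^2\mathbf 1_{|\zeta|>b}]=o(nr^2).
\]
\end{enumerate}
Then $\hat s$ and $\tilde s$ can be coupled so that $\|\hat s-\tilde s\|_2=o_P(r)$. Moreover, $\psi(\hat s)=\E\psi(\tilde s)+o_P(r)$ for every $1$-Lipschitz $\psi$. In particular,
\[
\|\hat s-s_m\|_2=\E\big\|\Pi_m(s_*+n^{-1/2}G)-s_m\big\|_2+o_P(r).
\]
\end{theorem}

For bounded $\zeta$, Alternative 2 only requires $\Phi^2\ln n=o(n)$ and puts no condition on the convex set. Under a uniform design, $\Phi$ is of order $\sqrt D$ for the Fourier, wavelet and regular piecewise polynomial dictionaries; this is Assumption (A1) of \cite{Sau16}. If $nr^2$ is of order $\Phi^2=o(n/\ln n)$, a suitable $b$ exists as soon as $\zeta^2$ is uniformly integrable.

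For $m=E$ and $D\to\infty$, the theorem gives $n\|\hat s-s_m\|_2^2=\tr\Sigma+o_P(D)$. In the Fourier case $\tr\Sigma=D\,\E\zeta^2$, which is the constant found in \cite{Sau16}. For convex aggregation of $M$ functions of norm at most one, we may take $r^2=\sqrt{2\ln M/n}$. Alternative 1 then covers the whole range $\ln M=o(n)$.

The theorem yields an asymptotic equivalent of $\|\hat s-s_m\|_2$ whenever $\E\|\tilde s-s_m\|_2$ is of order $r$. This is so for cones, where the answer is the statistical dimension of \cite{ALMT14}.

\begin{corollary}\label{statdim}
Let $m-s_*$ be a closed convex cone $\mathcal C$ with $d(\mathcal C):=\E\|\Pi_{\mathcal C}G_0\|_2^2\to\infty$, and let $\E[\zeta^2|X]=\sigma^2$ be fixed. Assume either the two moment bounds of Alternative 1 with $D=o(n)$, or $|\zeta|\le L$ and $\|\cdot\|_\infty\le\Phi\|\cdot\|_2$ on $E$ with $\Phi^2\ln n=o(n)$. Then $n\|\hat s-s_*\|_2^2/d(\mathcal C)\to\sigma^2$ in probability.
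\end{corollary}

The restriction to complexity $o(n)$ cannot be dropped. For a Gaussian linear model with $D$ proportional to $n$, the excess risk is equivalent to $\sigma^2D/(n-D)$ rather than $\sigma^2D/n$. In that regime Section \ref{s2} gives concentration, but we do not identify the point.

\subsection{A comparison inequality for maxima}

Under the assumptions of Theorem \ref{gauss}, it is easy to replace $\|\cdot\|_n$ by $\|\cdot\|_2$ in the criterion, as in \cite{BK19}. The difficulty is to replace the linear term by a Gaussian one. Euclidean couplings such as \cite{EMZ20} have an error that depends on the ambient dimension. The error of the soft maximum method \cite{Cha05,CCK14} depends on the size and the cardinality of the index set, and can exceed its Gaussian width. The following bound is proportional to the width itself.

\begin{theorem}\label{comp}
Let $W,W_1,\dots,W_n$, $n\ge3$, be i.i.d.\ centered vectors in $\R^D$. Let $S=n^{-1/2}\sum_iW_i$, and let $G$ be centered Gaussian with the covariance of $W$. For a finite set $T\subset\R^D$ and real numbers $c_t$, put $\Psi(z)=\max_{t\in T}(\langle t,z\rangle+c_t)$. Assume one of the following.
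\begin{enumerate}
\item[(i)] $\E\exp|\langle W,u\rangle|\le2$ for all unit vectors $u$. In this case set $\delta=\ln(n|T|)/n$.
\item[(ii)] $\E\langle W,u\rangle^2\le1$ for all unit vectors $u$, and $|W|\le B$ with $B\ge1$. In this case set $\delta=B^2\ln n/n$.
\end{enumerate}
If $\delta\le c$, then
\[
|\E\Psi(S)-\E\Psi(G)|\le C\delta^{1/10}\,w(T).
\]
\end{theorem}

We have not tried to optimize the exponent. The bound in case (i) is $o(w(T))$ whenever $\ln|T|=o(n)$, and this conclusion can fail when $\ln|T|$ is of order $n$. Indeed, let $W$ consist of independent signs and let $T$ be the canonical basis, with $\ln D\sim n$. Then $\max_jS_j\le\sqrt n$, whereas $w(T)\sim\sqrt{2n}$.

\section{Proofs related to Section \ref{s2}}\label{p2}

\subsection{Proof of Theorem \ref{main}}

We locate a minimizer by comparing minima over two sets, as in \cite{Cha14,TOH15,MM21}. The comparison is made conditionally on a doubled sample, in the spirit of Panchenko \cite{Pan03}. After this conditioning, the estimator has to be controlled at $2n$ points only, and no supremum over the model is needed.

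We use Talagrand's inequality \cite{Tal95}, \cite[Corollary 4.10]{Led01}. If $f$ is convex or concave and $\ell$-Lipschitz on $[0,1]^n$, and $\pi$ is the uniform law on $\{0,1\}^n$, then
\begin{equation}\label{tal}
\pi(|f-\Med f|\ge x)\le4\exp(-x^2/(4\ell^2)).
\end{equation}

We may assume $\kappa\eps\le1/5$, since otherwise $t^4/\eps^2\le25$ and the theorem is trivial for suitable constants. Put $H=m-s_0$, $\hat h=\hat s-s_0$ and
\[
F(h)=\frac1n\sum_{i=1}^n\big(h(X_i)^2-2\zeta_ih(X_i)\big)+\pen(s_0+h).
\]
This differs from $\crit(s_0+h)$ by a term that does not depend on $h$.

Let $\xi=(X_i,Y_i)_{i\le n}$ and $\xi'=(X_i',Y_i')_{i\le n}$ be independent samples. Define the seminorm
\[
N(h)=\max\Big\{\Big(\frac1n\sum_{i=1}^n\big(h(X_i)^2+h(X_i')^2\big)\Big)^{1/2},\ \max_{i\le n}\frac{|h(X_i)|\vee|h(X_i')|}{\eps\sqrt n}\Big\}.
\]
We call the ordered pair $(\xi,\xi')$ \emph{regular} if three conditions hold: $\xi$ satisfies \eqref{growth}; all the $|\zeta_i|$ and $|\zeta_i'|$ are at most $\eps\sqrt n\,r$; and $N(\hat h)\le10(r\vee\hat r)$. Here $\hat h$ and $\hat r$ are computed from $\xi$.

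\begin{lemma}\label{reg}
The pair $(\xi,\xi')$ is regular with probability at least $1-p-4q-e^{-1/\eps^2}$.
\end{lemma}

\begin{proof}
The first two conditions fail with probability at most $p+2q$. Let $s_0+h_i$ minimize, to within $\eps^2r^2$, the nonnegative criterion obtained from $\crit$ by deleting the $i$th summand. We choose $h_i$ as a function of the other observations, and set $r_i=r\vee\|h_i\|_2$. By independence and (\textbf{H2}), outside an event of probability $q$, we have $|h_i(X_i)|\le\eps\sqrt n\,r_i$ for all $i$. On these events,
\begin{align*}
0\le F(h_i)-F(\hat h)
&\le\eps^2r^2+\frac{(\zeta_i-h_i(X_i))^2-(\zeta_i-\hat h(X_i))^2}{n}\\
&\le5\eps^2r_i^2-\frac{(\zeta_i-\hat h(X_i))^2}{n}.
\end{align*}
By \eqref{growth}, $r_i\le\hat r+r+\sqrt5\,\kappa\eps r_i\le\hat r+r+r_i/2$. Hence $r_i\le4(r\vee\hat r)$, and the same display gives
\[
|\hat h(X_i)|\le|\zeta_i|+\sqrt{5n}\,\eps r_i\le10\,\eps\sqrt n\,(r\vee\hat r).
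\]

Now condition on $\xi$ and put $\bar r=r\vee\|\hat h\|_2$. Outside an event of probability $q$, $|\hat h(X_i')|\le\eps\sqrt n\,\bar r$ for all $i$. The variables $\chi_i=\min\{1,\hat h(X_i')^2/(\eps^2n\bar r^2)\}$ are independent and $\sum_i\E\chi_i\le\eps^{-2}$. Therefore
\[
\Pb\Big(\sum_i\chi_i\ge3\eps^{-2}\Big)\le\exp\big((e-1)\eps^{-2}-3\eps^{-2}\big)\le e^{-1/\eps^2}.
\]
Outside these two events, $n^{-1}\sum_i\hat h(X_i')^2\le3\bar r^2$. The first term in $N(\hat h)$ is then at most $2(r\vee\hat r)$.
\end{proof}

Call two samples \emph{close} if their estimators are at $L_2$ distance at most $\rho+\kappa tr$ and their in-sample errors $\|\hat h\|_n$ differ by at most $2tr$.

\begin{lemma}\label{two}
Let $A\subset\{\hat r\le r\}$ and $B$ be measurable sets of samples. If no sample in $A$ is close to a sample in $B$, then
\[
\Pb(A)\Pb(B)\le2p+8q+10\exp(-ct^4/\eps^2).
\]
\end{lemma}

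\begin{proof}
Fix $(\xi,\xi')$. For $\eta\in\{0,1\}^n$, let $\xi^\eta$ have $i$th entry $\xi_i$ if $\eta_i=0$ and $\xi_i'$ otherwise. Let $F_\eta$, $h_\eta$, $\hat r_\eta$ and $\|\cdot\|_\eta$ be the objects $F$, $\hat h$, $\hat r$ and $\|\cdot\|_n$ built from $\xi^\eta$. These exchanges leave $N$ unchanged. Let $\mathcal A$, respectively $\mathcal B$, be the set of $\eta$ such that $(\xi^\eta,\xi^{1-\eta})$ is regular and $\xi^\eta$ lies in $A$, respectively $B$. We first show that
\begin{equation}\label{minAB}
\min\{\pi(\mathcal A),\pi(\mathcal B)\}\le8\exp(-ct^4/\eps^2).
\end{equation}

We may assume that $\mathcal A$ is nonempty. For $\omega\in\mathcal A$ we have $N(h_\omega)\le10r$. Set
\[
J_\omega(\eta)=\frac1n\sum_i|\eta_i-\omega_i|\big(h_\omega(X_i)^2+h_\omega(X_i')^2\big),
\]
\[
U(\eta)=\min_{\omega\in\mathcal A}\{F_\eta(h_\omega)+J_\omega(\eta)\},\qquad
V(\eta)=\inf\{F_\eta(h):h\in H,\ N(h)\le30r\}.
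\]
Both $F_\eta(h)$ and $J_\omega(\eta)$ extend to affine functions of $\eta\in[0,1]^n$. If $N(h)\le30r$, then $|h^2-2\zeta h|\le32\eps\sqrt n\,r|h|$ at each of the $2n$ points. The gradient of $\eta\mapsto F_\eta(h)$ thus has norm at most $960\sqrt2\,\eps r^2$. Likewise, that of $J_\omega$ has norm at most $100\sqrt2\,\eps r^2$. Hence $U$ and $V$ are concave and $1500\,\eps r^2$-Lipschitz.

Clearly $U\ge V$. Since $h_\omega$ minimizes $F_\omega$ on $H$, we have $U=V$ on $\mathcal A$. We claim that $U-V\ge t^2r^2$ on $\mathcal B$. If not, there are $\eta\in\mathcal B$ and $\omega\in\mathcal A$ such that
\begin{equation}\label{near}
F_\eta(h_\omega)-V(\eta)<t^2r^2,\qquad J_\omega(\eta)<t^2r^2 .
\end{equation}
The second inequality gives $|\|h_\omega\|_\eta-\|h_\omega\|_\omega|\le tr$. Put $\Delta=F_\eta(h_\omega)-F_\eta(h_\eta)$. By \eqref{growth} and \eqref{basic},
\begin{equation}\label{dist}
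\|h_\eta-h_\omega\|_2\le\rho+\kappa\sqrt\Delta,\qquad
\big|\|h_\eta\|_\eta-\|h_\omega\|_\omega\big|\le tr+\sqrt\Delta .
\end{equation}
As the two samples are not close, $\sqrt\Delta>tr$.

Inequalities \eqref{dist} also give $\hat r_\eta\le2r+\kappa\sqrt\Delta$, so $N(h_\eta)\le20r+10\kappa\sqrt\Delta$ by regularity. Let $\lambda=tr/\sqrt\Delta<1$ and $g=(1-\lambda)h_\omega+\lambda h_\eta$. Then $N(g)\le20r+10\kappa tr\le30r$, and convexity yields
\[
V(\eta)\le F_\eta(g)\le F_\eta(h_\omega)-\lambda\Delta<F_\eta(h_\omega)-t^2r^2 .
\]
This contradicts \eqref{near} and proves the claim.

Apply \eqref{tal} to $U$ and $V$ with $x=t^2r^2/4$. Outside a set of measure $8\exp(-ct^4/\eps^2)$, the difference $U-V$ lies in a fixed open interval of length $t^2r^2$. This interval cannot meet both $\{0\}$ and $[t^2r^2,\infty)$, which proves \eqref{minAB}.

Finally, for each $\eta$, the pair $(\xi^\eta,\xi^{1-\eta})$ has the law of $(\xi,\xi')$. Applying Lemma \ref{reg} to both orders of the pair, we get
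\begin{align*}
\Pb(A)\Pb(B)&=\Pb(\xi\in A,\ \xi'\in B)\\
&\le2(p+4q+e^{-1/\eps^2})+\E\,\pi\{\eta:\eta\in\mathcal A,\ 1-\eta\in\mathcal B\}.
\end{align*}
The last term is bounded by \eqref{minAB}, and $t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{two} to
\[
A=\{\hat r\le r,\ \psi(\hat s)\le\Med\psi(\hat s)\},\qquad
B=\{\psi(\hat s)>\Med\psi(\hat s)+\rho+\kappa tr\}.
\]
By \eqref{quart}, $\Pb(A)\ge1/4$, which gives the required bound on $\Pb(B)$. The lower tail of $\psi(\hat s)$ and the two tails of $\|\hat h\|_n$ are handled in the same way.
\end{proof}

\subsection{Proofs of Corollary \ref{iff} and of Propositions \ref{cone} and \ref{sharp}}

\begin{proof}[Proof of Corollary \ref{iff}]
Put $\theta=\beta_0\kappa_0^2/2$, which is at most $1/2$ by Markov's inequality. By \eqref{sb}, (\textbf{H1}) holds with $\rho=0$, $\kappa=\theta^{-1/2}$ and $p\to0$. Under \eqref{feller} and the noise condition, (\textbf{H2}) holds with $q\to0$ for each fixed $\eps$. Apply Theorem \ref{main} with $t$ fixed, and let first $n\to\infty$ and then $\eps\to0$. This gives the second statement.

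Conversely, suppose that \eqref{feller} fails. Along a subsequence, there are unit vectors $u\in E$ such that $n\Pb(u(X)^2>\eps^2n)$ has a limit in $(0,\eps^{-2}]$. Take $Y=0$, $s_0=0$, $m=\{au:0\le a\le1\}$ and $\pen(au)=2\theta(1-a)$. Then $\hat r\le1$, so we may take $r=1$. By \eqref{sb}, $\|\hat s\|_2=\theta/\|u\|_n^2$ with probability tending to one. Since $\E\|u\|_n^2=1$, the second statement would imply $\|u\|_n^2=a_n+o_P(1)$ for some constants $a_n$.

Consider the two events that none, or exactly one, of the $u(X_i)^2$ exceeds $\eps^2n$. Their probabilities are bounded away from zero, so the same convergence would hold conditionally on each. Let $Q_n$ be $1/n$ times the sum of $n-1$ independent copies of $u(X)^2$ conditioned to be at most $\eps^2n$. On the first event, $\|u\|_n^2$ is distributed as $Q_n+o_P(1)$. On the second, it is distributed as $Q_n$ plus a term larger than $\eps^2$. This is a contradiction.
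\end{proof}

\begin{proof}[Proof of Proposition \ref{cone}]
Let $X=(U,V)$ have independent components. Here $V\sim\mathcal N(0,I_d)$, and $U$ is symmetric with $U^2=1+n$ with probability $1/n$ and $U^2=1$ otherwise. For $s=aU+\langle\beta,V\rangle$, we have $\|s\|_2^2=2a^2+|\beta|^2$. With probability at least $\Pb(V_1\ge1)$, we have $|s|\ge|a|+|\beta|\ge\|s\|_2/\sqrt2$. This is the small-ball condition. Let $m=\{s:|\beta|\le a\}$.

We have $P_nU^2=1+N_n$, where $N_n$ is binomial with parameters $(n,1/n)$. Since $d=o(n)$, $P_n(VV^\top)=I_d+o_P(1)$ in operator norm and $|P_n(UV)|=o_P(1)$. Also $P_n(YU)=O_P(n^{-1/2})$ and $P_n(YV)=(1+o_P(1))\sqrt{d/n}\,e$, for a random unit vector $e$. Writing $(a,\beta)=\sqrt{d/n}\,(a',\beta')$, we get, uniformly on $m$,
\[
\frac nd\big(\crit(s)-\crit(0)\big)=(1+N_n)a'^2+|\beta'|^2-2\langle e,\beta'\rangle+o_P(1)(a'+a'^2).
\]
The main term is strongly convex. Its minimum on the cone is attained at $a'=1/(2+N_n)$ and $\beta'=a'e$. The minimizer of the criterion is therefore within $o_P(1)$ of this point, and the result follows.
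\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $X=0$ with probability $1/2$, and let $X$ be uniform on $\{1,\dots,n^4\}$ otherwise. Let $Y=\pm4$ be symmetric and independent of $X$. The model consists of the functions with $s(0)=a$ and $s(j)=u_j+v_j$, where
\[
0\le a\le2,\quad 0\le u_j\le1,\quad 0\le v_j\le a,\quad
\sum_jv_j\le2n,\quad \sum_ju_j+n^{3/4}(a-1)\le\frac n4 .
\]
These functions are bounded by $3$, and $\|s\mathbf 1_{X\ne0}\|_2^2\le6n^{-3}$. The number $n_0$ of observations at $0$ is at least $n/4$ with probability at least $1-e^{-n/8}$. With \eqref{basic}, this proves the first statement.

Let $\bar Y_0$ be the mean response at $0$, and let $n_+$ be the number of observations with $X_i\ne0$ and $Y_i=4$. Then $\chi=(n_+-n/4)/\sqrt n$ converges in law to $\mathcal N(0,3/16)$.

With probability tending to one, no $j\ge1$ is observed twice. For given $a$, it is then optimal to take $v_j=a$ and a common value $u_j=u$ at these $n_+$ points, and $u_j=v_j=0$ elsewhere. It remains to minimize the strictly convex function
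\[
n_0(a-\bar Y_0)^2+n_+(4-u-a)^2
\]
over $(a,u)\in[0,2]\times[0,1]$, subject to $n_+u+n^{3/4}(a-1)\le n/4$.

For $u=1$, the unconstrained minimizer is $a^*=(n_0\bar Y_0+3n_+)/(n_0+n_+)=1+O_P(n^{-1/2})$. Consider the point $u=1$, $a=\min\{a^*,1-n^{-1/4}\chi\}$, with the multiplier
\[
\lambda=2(n_0+n_+)n^{-3/4}(a^*-a)=\tfrac32\chi_++o_P(1).
\]
The Karush--Kuhn--Tucker conditions reduce to $\lambda\le2(3-a)=4+o_P(1)$. They hold on $\{\chi\le2\}$, up to an event of vanishing probability. There,
\[
\|\hat s\|_2=2^{-1/2}(1-n^{-1/4}\chi_+)+O_P(n^{-1/2}).
\]
Comparing the events $\{\chi\le0\}$ and $\{1\le\chi\le2\}$ gives the second statement, since $2^{-1/2}>2/3$.
\end{proof}

\section{Proofs related to Section \ref{s3}}\label{p3}

\subsection{Proof of Theorem \ref{comp}}

We use a Poisson version of Lindeberg's interpolation, applied to a Gaussian smoothing of $\Psi$. Instead of bounding third derivatives, we show that one summand changes the Hessian by a small relative amount. In case (i) this is done face by face. Expansions of Gaussian integrals over the faces of a polytope are also used in \cite{FKLZ23}.

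\medskip\noindent\emph{Step 1: smoothing and interpolation.}
Set $\tau=\delta^{1/10}$, $\lambda=\sqrt\delta/\tau=\delta^{2/5}$ and $M=w(T)/\tau$. We may assume $\lambda\le1/8$. Note that $\delta\ge1/n$ and that $|s-t|\le\sqrt{2\pi}\,w(T)$ for $s,t\in T$.

The function $f(z)=\E\Psi(z+\tau G_0)$ is smooth and convex, with bounded derivatives, and $\Psi\le f\le\Psi+\tau w(T)$. Since $\nabla\Psi\in T$ almost everywhere, Gaussian integration by parts gives
\begin{equation}\label{lap}
0\le\tr\nabla^2f(z)=\tau^{-1}\E\langle G_0,\nabla\Psi(z+\tau G_0)\rangle\le M\qquad\text{for all }z.
\end{equation}

Extend $(W_i)$ to an infinite i.i.d.\ sequence and put $S_j=n^{-1/2}\sum_{i\le j}W_i$. For $u\in[0,1]$, let $N_u$ be Poisson with mean $nu$, with $W$, $(W_i)$, $N_u$ and $G$ independent. Define
\[
Z_u=S_{N_u}+\sqrt{1-u}\,G,\qquad v=W/\sqrt n,\qquad \mathcal H(z)=W^\top\nabla^2f(z)W .
\]
By \eqref{lap}, $\E\mathcal H(z)\le CM$. We prove below that, for all $\theta\in[0,1]$, $z\in\R^D$ and $u\in(0,1]$,
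\begin{align}
\E\big(\mathcal H(z+\theta v)-\mathcal H(z)\big)_+&\le C\lambda M,\label{up}\\
\E\big(\mathcal H(Z_u)-\mathcal H(Z_u+\theta v)\big)_+&\le CM\big(\lambda+(nu)^{-1/2}\big)^{1/2}.\label{down}
\end{align}

Granting these bounds, Taylor's formula and $\E W=0$ give
\begin{align*}
\frac d{du}\E f(Z_u)&=n\E[f(Z_u+v)-f(Z_u)]-\tfrac12\E\mathcal H(Z_u)\\
&=\int_0^1(1-\theta)\,\E[\mathcal H(Z_u+\theta v)-\mathcal H(Z_u)]\,d\theta .
\end{align*}
Hence $|\E f(Z_1)-\E f(G)|\le CM(\sqrt\lambda+n^{-1/4})$. Taylor's formula and \eqref{up} also give $0\le\E f(S_{j+1})-\E f(S_j)\le CM/n$ for every $j$. As $\E|N_1-n|\le\sqrt n$, we get $|\E f(Z_1)-\E f(S)|\le CM/\sqrt n$. Altogether,
\[
|\E\Psi(S)-\E\Psi(G)|\le\tau w(T)+CM\delta^{1/5}\le C\delta^{1/10}w(T).
\]

\medskip\noindent\emph{Step 2: proof of \eqref{up} in case (i).}
The function $\Psi$ is affine on each cell of a partition of $\R^D$ into convex polyhedra. Let $e=\{s,t\}$ range over the pairs of points of $T$ whose cells have nonempty interior and meet in a face $F_e$ of dimension $D-1$. Across $F_e$, the gradient of $\Psi$ jumps by $|s-t|$ along the unit normal $\nu_e$. Convolving the distributional Hessian of $\Psi$ with the Gaussian density, we obtain
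\[
\nabla^2f(z)=\sum_e\alpha_e\,p_e(z)\,\nu_e\nu_e^\top,
\]
where
\[
\alpha_e=\frac{|s-t|}{\tau\sqrt{2\pi}}\le M,\qquad
p_e(z)=(2\pi\tau^2)^{-(D-1)/2}\int_{F_e}\exp\Big(-\frac{|y-z|^2}{2\tau^2}\Big)dy\in(0,1].
\]
There are at most $|T|^2$ faces, and $\sum_e\alpha_ep_e(z)\le M$ by \eqref{lap}.

Since $F_e$ is convex, $g_e=-\ln p_e$ is convex by Pr\'ekopa's theorem on marginals of log-concave functions. The function $|z|^2/(2\tau^2)-g_e(z)$ is a log-Laplace transform, so $\nabla^2g_e\preceq\tau^{-2}I_D$. Hence
\[
0\le g_e\big(z-\tau^2\nabla g_e(z)\big)\le g_e(z)-\tfrac12\tau^2|\nabla g_e(z)|^2,
\]
that is, $|\nabla g_e|\le\sqrt{2g_e}/\tau$.

Fix $z$ and $e$. Write $g=g_e(z)$ and $\chi=|\langle W,a\rangle|$, where $a$ is a unit vector parallel to $\nabla g_e(z)$. By convexity,
\begin{equation}\label{tangent}
p_e(z+\theta v)\le\exp\Big(-g+\frac{\sqrt{2g}}{\tau\sqrt n}\,\chi\Big).
\end{equation}
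Let $\Lambda=2\ln(n|T|)$, so that $\sqrt{2\Lambda}/(\tau\sqrt n)=2\lambda$. If $g\le\Lambda$, the right-hand side of \eqref{tangent} is at most $p_e(z)\exp(2\lambda\chi)$. If $g>\Lambda$, raise \eqref{tangent} to the power $\sqrt{\Lambda/g}<1$ and use $p_e\le1$. This gives $p_e(z+\theta v)\le\exp(-\Lambda+2\lambda\chi)$. In both cases,
\[
\big(p_e(z+\theta v)-p_e(z)\big)_+\le\big(2\lambda\chi\,p_e(z)+(n|T|)^{-2}\big)\exp(\chi/4).
\]
By the moment assumption and the Cauchy--Schwarz inequality, summing over the faces gives
\begin{equation}\label{facesum}
\sum_e\alpha_e\,\E\Big[\big(1+\langle W,\nu_e\rangle^2\big)\big(p_e(z+\theta v)-p_e(z)\big)_+\Big]\le CM(\lambda+n^{-2})\le C\lambda M .
\end{equation}
This implies \eqref{up}.

\medskip\noindent\emph{Step 3: proof of \eqref{down} in case (i).}
By Step 2, the weights $p_e$ gain little mass under the shift. Their total mass is nearly conserved, so they cannot lose much either.

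More precisely, the total variation distance between the laws of $N_u$ and $N_u+1$ is $\frac12\E|N_u/(nu)-1|\le(nu)^{-1/2}$. The same bound therefore holds for the laws of $Z_u$ and $Z_u+v$. Put $d_e=(p_e(Z_u)-p_e(Z_u+v))_+$. By \eqref{lap} and \eqref{facesum},
\begin{align*}
\sum_e\alpha_e\E d_e
&=\sum_e\alpha_e\E\big(p_e(Z_u+v)-p_e(Z_u)\big)_++\E\tr\nabla^2f(Z_u)-\E\tr\nabla^2f(Z_u+v)\\
&\le C\lambda M+M(nu)^{-1/2}.
\end{align*}
Since $d_e\le p_e(Z_u)$ and $W$ is independent of $Z_u$, we also have $\sum_e\alpha_e\E[d_e\langle W,\nu_e\rangle^4]\le CM$.

By log-concavity, $p_e(Z_u+\theta v)\ge\min\{p_e(Z_u),p_e(Z_u+v)\}$. The left-hand side of \eqref{down} is thus at most $\sum_e\alpha_e\E[d_e\langle W,\nu_e\rangle^2]$. The Cauchy--Schwarz inequality now gives \eqref{down}.

\medskip\noindent\emph{Step 4: case (ii).}
Let $\gamma$ be the standard normal density. For $|\beta|\le\lambda/\sqrt{\ln n}$ and all $y\in\R$,
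\begin{equation}\label{dens}
|\gamma(y-\beta)-\gamma(y)|\le C\lambda\big(\gamma(y)+n^{-1}\big).
\end{equation}
Indeed, if $|y|\le3\sqrt{\ln n}$, the ratio of the two densities is $\exp(O(\lambda))$. Otherwise, apply the mean value theorem, with $|\gamma'|\le2n^{-2}\sqrt{\ln n}$ outside $[-2\sqrt{\ln n},2\sqrt{\ln n}]$.

Fix $z$ and $W\ne0$, and let $G^\perp$ be the component of $G_0$ orthogonal to $W$. The second derivative of the convex function $x\mapsto\Psi(z+xW/|W|+\tau G^\perp)$ is a positive measure $\nu$, of mass at most $\sqrt{2\pi}\,w(T)$. We have
\[
\mathcal H(z+\theta v)=\frac{|W|^2}{\tau}\,\E_{G^\perp}\int\gamma\Big(\frac{x-\theta|v|}{\tau}\Big)\,d\nu(x).
\]
As $|v|/\tau\le\lambda/\sqrt{\ln n}$ and $B^2\le n$, inequality \eqref{dens} gives
\[
|\mathcal H(z+\theta v)-\mathcal H(z)|\le C\lambda\big(\mathcal H(z)+M\big).
\]
Taking expectations proves both \eqref{up} and \eqref{down}. \qed

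\subsection{Proof of Theorem \ref{gauss}}

The results (T1)--(T4) used here are stated in Section \ref{tools}. Put $\mu=\E[\zeta\varphi(X)]$ and $S=\sqrt n(P_n-P)(\zeta\varphi)$. Under both alternatives, $\E[\zeta^2h(X)^2]=O(\|h\|_2^2)$ uniformly on $E$; in the first, this follows from H\"older's inequality. So $|\mu|$ and $\|\Sigma\|$ are bounded. Since $s_m$ is a projection, $\langle\mu,h\rangle\le0$ on $H$.

For $z\in\R^D$, define
\[
Q_z(h)=2\langle\mu+n^{-1/2}z,h\rangle-\|h\|_2^2,\qquad h(z)=\arg\max_{h\in H}Q_z(h).
\]
Then $\tilde s-s_m=h(G)$, and
\begin{equation}\label{strong}
Q_z(h(z))-Q_z(h)\ge\|h-h(z)\|_2^2,\qquad h\in H.
\end{equation}

\medskip\noindent\emph{Step 1: truncation.}
Let $W^\flat$ and $W^\sharp$ be the centered versions of $\zeta\mathbf 1_{|\zeta|\le b}\varphi(X)$ and $\zeta\mathbf 1_{|\zeta|>b}\varphi(X)$. Under Alternative 1, $b$ is for now any sequence tending to infinity. Write accordingly $S=S^\flat+S^\sharp$ and $G=G^\flat+G^\sharp$, where $(G^\flat,G^\sharp)$ is Gaussian with the covariance of $(W^\flat,W^\sharp)$. For every fixed $K\ge1$, we have $H_{Kr}\subset KH_r$, and hence $w(H_{Kr})\le K\sqrt n\,r^2$. We claim that
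\begin{equation}\label{tails}
\sup_{h\in H_{Kr}}|\langle S^\sharp,h\rangle|=o_P(\sqrt n\,r^2),\qquad
\E\sup_{h\in H_{Kr}}|\langle G^\sharp,h\rangle|=o(\sqrt n\,r^2).
\end{equation}
Under Alternative 2, this follows from $\E|S^\sharp|^2=\E|G^\sharp|^2\le\Phi^2\E[\zeta^2\mathbf 1_{|\zeta|>b}]=o(nr^2)$. Under Alternative 1, $\|\zeta\mathbf 1_{|\zeta|>b}\|_{k'}\to0$ for $2<k'<k$, and (T1) gives the first bound. By H\"older's inequality, the covariance of $G^\sharp$ tends to zero in operator norm. The Sudakov--Fernique inequality then gives the second bound.

\medskip\noindent\emph{Step 2: localization.}
Taking $h=0$ in \eqref{strong} gives $\|h(z)\|_2^2\le n^{-1/2}\langle z,h(z)\rangle$. As $H$ is convex and contains $0$,
\[
\|h(z)\|_2\le r\vee\frac{\sup_{h\in H_r}\langle z,h\rangle}{\sqrt n\,r}.
\]
The supremum is $O_P(\sqrt n\,r^2)$ for $z=G$, by the Sudakov--Fernique inequality. The same is true for $z=S$. Under Alternative 1 this follows from (T1). Under Alternative 2 it follows from \eqref{tails} and Theorem \ref{comp}(ii), applied to $W^\flat/L$ with $B=2b\Phi$ and to finite subsets of $H_r$. Thus $\|h(G)\|_2$ and $\|h(S)\|_2$ are $O_P(r)$.

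By (T2) and $r\to0$ under Alternative 1, and by (T3) and $D\le\Phi^2$ under Alternative 2,
\begin{equation}\label{quad}
\sup_{h\in H_{Kr}}\big|\|h\|_n^2-\|h\|_2^2\big|=o_P(r^2)\qquad\text{for every fixed }K.
\end{equation}
Now $\hat h=\hat s-s_m$ maximizes the concave function $Q_S(h)+\|h\|_2^2-\|h\|_n^2$. Suppose that $\|\hat h-h(S)\|_2>\epsilon r$ for a fixed $\epsilon>0$. Let $g$ be the point of the segment $[h(S),\hat h]$ at distance $\epsilon r$ from $h(S)$. This function is at least as large at $g$ as at $h(S)$, whereas $Q_S(g)\le Q_S(h(S))-\epsilon^2r^2$. By \eqref{quad} and $\|h(S)\|_2=O_P(r)$, this event has vanishing probability. Hence
\begin{equation}\label{lin}
\|\hat h-h(S)\|_2=o_P(r).
\end{equation}

\medskip\noindent\emph{Step 3: discretization.}
Fix $K\ge1$. Under Alternative 1, take $T_n$ from (\textbf{H3}). Averaging over the rounding only, we have for $h\in H_{Kr}$
\[
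\E Q_z(t_h)=Q_z(h)-2\langle\mu+n^{-1/2}z-h,v_h\rangle-\E\|t_h-h\|_2^2 .
\]
For $z\in\{S,G\}$, the last two terms are $o_P(r^2)$ uniformly in $h$, by (\textbf{H3}), (T1) and the Sudakov--Fernique inequality. Therefore
\begin{equation}\label{disc}
\max_{T_n}Q_z\ge\max_HQ_z-o_P(r^2)\quad\text{on }\{\|h(z)\|_2\le Kr\},\qquad z\in\{S,G\}.
\end{equation}
Under Alternative 2, \eqref{disc} holds with $T_n$ a sufficiently fine finite net of $H_{Kr}$. In both cases, \eqref{strong} shows that on the event in \eqref{disc} the maximizers over $T_n$ are within $o_P(r)$ of $h(z)$. So \eqref{disc} remains true with $T=T_n\cap H_{2Kr}$ in place of $T_n$.

We apply Theorem \ref{comp} to a multiple of $W^\flat$. Under Alternative 2, use case (ii) as in Step 2. Under Alternative 1, use case (i) for $W^\flat/(CLb)$, with the choice $b=(\ln(n|T_n|)/n)^{-1/20}$. Since $w(T)\le2K\sqrt n\,r^2$, we get, uniformly over nonempty $T'\subset T$,
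\begin{equation}\label{values}
\Big|\E\max_{T'}Q_{S^\flat}-\E\max_{T'}Q_{G^\flat}\Big|=o(r^2).
\end{equation}

\medskip\noindent\emph{Step 4: coupling.}
Fix $\epsilon>0$, and let $A_n$ be closed sets with $\Pb(h(G)\in A_n)\ge\epsilon$, possibly along a subsequence. Take $K$ large enough that $\Pb(\|h(G)\|_2>Kr)\le\epsilon/2$. Set
\[
T'=\{t\in T:\operatorname{dist}(t,A_n)\le\epsilon r\},\qquad
\Gamma(z)=\max_TQ_z-\max_{T'}Q_z\ge0 .
\]
By Step 3, for large $n$, the set $T'$ is nonempty and $\Pb(\Gamma(G)=0)\ge\epsilon/3$. The function $\Gamma$ is $8Kr/\sqrt n$-Lipschitz. By the Gaussian Poincar\'e inequality, the variance of $\Gamma(G)$ is $O(r^2/n)=o(r^4)$. Hence $\E\Gamma(G)=o(r^2)$.

Now \eqref{tails} and \eqref{values} give $\E\Gamma(S^\flat)=o(r^2)$, and then $\Gamma(S)=o_P(r^2)$. By \eqref{disc} and \eqref{strong}, it follows that
\[
\operatorname{dist}(h(S),A_n)\le\epsilon r+o_P(r)\quad\text{on }\{\|h(S)\|_2\le Kr\}.
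\]
Since $K$ is arbitrarily large, Step 2 gives $\Pb(\operatorname{dist}(\hat h,A_n)>2\epsilon r)\to0$.

The sets $A_n$ were arbitrary. So for large $n$, every closed set $A$ satisfies
\[
\Pb(h(G)\in A)\le\Pb(\operatorname{dist}(\hat h,A)\le2\epsilon r)+\epsilon .
\]
Letting $\epsilon\to0$ slowly, (T4) gives the coupling. Finally, $\Pi_m$ is $1$-Lipschitz, so the variance of $\psi(\tilde s)$ is at most $\|\Sigma\|/n=o(r^2)$. This proves the remaining assertions. \qed

\subsubsection{Probabilistic tools}\label{tools}

In (T1) and (T2), we assume that $\|s(X)\|_{\psi_2}\le L\|s\|_2$ on $E$, and that $\mathcal V\subset E$ is bounded and contains $0$.

\begin{itemize}
\item[(T1)] (Mendelson \cite{Men16}.) Let $k>2$ and $\epsilon>0$, and let $\chi\in L_k$ depend on $X$ in an arbitrary way. With probability at least $1-\epsilon$,
\[
\sup_{h\in\mathcal V}\sqrt n\,|(P_n-P)(\chi h)|\le C(L,k,\epsilon)\,\|\chi\|_k\,w(\mathcal V).
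\]
\item[(T2)] (Liaw, Mehrabian, Plan and Vershynin \cite{LMPV17}.) We have
\[
\E\sup_{h\in\mathcal V}\big|\|h\|_n-\|h\|_2\big|\le CL^2w(\mathcal V)/\sqrt n .
\]
\item[(T3)] (Matrix Chernoff bound \cite{Tro12}.) If $\|s\|_\infty\le\Phi\|s\|_2$ on $E$ and $0<x<1$, then
\[
\Pb\big(\|P_n(\varphi\varphi^\top)-I_D\|>x\big)\le2D\exp\big(-nx^2/(3\Phi^2)\big).
\]
\item[(T4)] (Strassen \cite{Str65}.) Suppose that two random vectors satisfy $\Pb(Z\in A)\le\Pb(\operatorname{dist}(Z',A)\le a)+\epsilon$ for all closed sets $A$. Then they can be coupled so that $\Pb(|Z-Z'|>a)\le\epsilon$.
\end{itemize}

\subsection{Proofs of Proposition \ref{nets} and Corollary \ref{statdim}}

\begin{proof}[Proof of Proposition \ref{nets}]
Suppose that $D=o(n)$ and put $a=\sqrt{n/D}$. By Sudakov's minoration, $H_{Kr}$ is covered by $\exp(CK^2D)$ balls of radius $ar^2$. Its intersection with each ball contains an $(r^2/a)$-net of at most $(1+2a^2)^D$ points. The union $T_n$ of these nets satisfies $\ln|T_n|=o(n)$. Let $t_h$ be a nearest point to $h$ in $T_n$. Then $\|v_h\|_2\le r^2/a$, and the width in (\textbf{H3}) is at most $\sqrt D\,r^2/a$. This proves the first case.

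The second case is Maurey's empirical method \cite{Pis81}. View $s_m+h$ as the mean of a probability law on the $M$ functions. Let $s_m+t_h$ be the average of $j=\lceil(n/(r^2\ln M))^{1/2}\rceil$ independent draws from that law. Then $v_h=0$, $\E\|t_h-h\|_2^2\le1/j=o(r^2)$, and $\ln|T_n|\le j\ln M=o(n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{statdim}]
Take $r^2=d(\mathcal C)/n\le D/n$. Then $w(H_r)=r\,\E\|\Pi_{\mathcal C}G_0\|_2\le\sqrt n\,r^2$, so Theorem \ref{gauss} applies, with Proposition \ref{nets} in the first case. Here $\Sigma=\sigma^2I_D$, and $\tilde s-s_*$ has the law of $\sigma n^{-1/2}\Pi_{\mathcal C}G_0$. By the Gaussian Poincar\'e inequality, $(\E\|\Pi_{\mathcal C}G_0\|_2)^2$ lies between $d(\mathcal C)-1$ and $d(\mathcal C)$. The result follows.
\end{proof}

\begin{thebibliography}{LMPV17}
\small
\bibitem[ALMT14]{ALMT14} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
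\bibitem[BK19]{BK19} P. Bellec and A. Kuchibhotla. First order expansion of convex regularized estimators. \emph{NeurIPS}, 2019.
\bibitem[CCK14]{CCK14} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 2014.
\bibitem[Cha05]{Cha05} S. Chatterjee. A simple invariance theorem. Preprint, 2005.
\bibitem[Cha14]{Cha14} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2014.
\bibitem[EMZ20]{EMZ20} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
\bibitem[FKLZ23]{FKLZ23} X. Fang, Y. Koike, S.-H. Liu and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. Preprint, 2023.
\bibitem[Han23]{Han23} Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. \emph{Ann. Statist.} 51, 2023.
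\bibitem[HS23]{HS23} Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem[KM15]{KM15} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem[KPR23]{KPR23} G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. \emph{NeurIPS}, 2023.
\bibitem[Led01]{Led01} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[LM16]{LM16} G. Lecu\'e and S. Mendelson. Performance of empirical risk minimization in linear aggregation. \emph{Bernoulli} 22, 2016.
\bibitem[LMPV17]{LMPV17} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.
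\bibitem[Men15]{Men15} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem[Men16]{Men16} S. Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem[MM21]{MM21} L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2021.
\bibitem[MS22]{MS22} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem[OT18]{OT18} S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7, 2018.
\bibitem[Pan03]{Pan03} D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.} 31, 2003.
\bibitem[Pis81]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--1981.
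\bibitem[Sau12]{Sau12} A. Saumard. Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. \emph{Electron. J. Stat.} 6, 2012.
\bibitem[Sau16]{Sau16} A. Saumard. On optimality of empirical risk minimization in linear aggregation. Preprint, 2016; \emph{Bernoulli} 24, 2018.
\bibitem[Sau17]{Sau17} A. Saumard. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.
\bibitem[Str65]{Str65} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem[TOH15]{TOH15} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
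\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[vdGW17]{GW17} S. van de Geer and M. Wainwright. On concentration for (regularized) empirical risk minimization. \emph{Sankhya A} 79, 2017.
\end{thebibliography}

\end{document}
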